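# Time–Space Trade-offs for Exact Shapley Values of Convex Hulls in 3-D

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shapley values divide a quantity attached to a point set, such as the mean width of its convex hull, among the points. Tan (2020) computed them for the mean width of $n$ points in 3-D in $O(n^3\log^2 n)$ time and $O(n)$ space. We study the price of using less space. We assume general position and work on a real RAM with read-only input, exact write-only output and $S$ registers. For $n^{1/3}\le S\le n$, we give a randomized algorithm that takes $O(S)$ space and $\tilde O(n^{11/3}/S^{2/3})$ expected time for any linear combination of mean width, surface area and volume.

We prove two lower bounds that match this up to polylogarithmic factors. For mean width and all $S\le n$, time $\Omega(n^{11/3}/S^{2/3})$ is necessary for algorithms that use arithmetic, square roots, and arctangents of bounded-degree algebraic functions of the input. This class contains Tan's algorithm and ours. If the coefficient of surface area is nonzero and $S\le n/\log^2 n$, then time $\Omega(n^{11/3}/(S^{2/3}\log n))$ is necessary even with arbitrary analytic operations of bounded arity. Neither bound uses a complexity assumption.

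**Keywords:** Shapley value, mean width, time–space trade-off, real RAM

## 1 Introduction

Let $N$ be a set of $n$ points in $\mathbb R^3$. A measure of the size of convex bodies defines a *coalition game* on $N$, in which the value $v(Q)$ of a subset $Q$ is the size of its convex hull. Insert the points in uniformly random order. The *Shapley value* $\phi(p)$ is the expected increase in $v$ when $p$ arrives.

By Hadwiger's theorem [9], the continuous valuations that are invariant under rigid motions give the games

$$v=\alpha_1\cdot\text{mean width}+\alpha_2\cdot\text{surface area}+\alpha_3\cdot\text{volume},\tag{1}$$

apart from a constant that the players share equally. Each Shapley value of such a game is a sum of $\Theta(n^3)$ terms. An algorithm with linear space can generate each term once and credit it to all the players. With less space it has to finish some players before it starts on others. In this paper, we ask how much work it must then repeat.

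#### Related work

Cabello and Chan [4] gave $O(n^2)$-time algorithms for the area and perimeter of planar convex hulls. Tan [12] treated mean width in 3-D in $O(n^3\log^2 n)$ time and $O(n)$ space. Geometric algorithms with read-only input and limited workspace are surveyed in [2]. We are not aware of earlier bounds for the games (1) in sublinear space.

Dividing a computation into phases according to its outputs is the standard route to time–space trade-offs; see Tompa [13] and Borodin and Cook [3]. Those arguments charge a phase for reading the input, which would give at most a quadratic bound here. We charge it for producing irrational quantities. The closest precedent is the result of Shamos and Yuval [10] that the mean distance in a planar point set requires quadratically many square roots.

We also use Ax's theorem [1], the dimension argument of Shoup and Smolensky [11], and Hilbert's idea of counting Taylor coefficients in a superposition (see [15]). The exponent $2/3$ is that of crossing numbers in range searching [6, 8].

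#### Our contributions

Recomputing all terms for each batch of $S$ players suggests a running time of $n^4/S$. We show that $\tilde O(n^{11/3}/S^{2/3})$ expected time suffices when $n^{1/3}\le S\le n$ (Theorem 13). Here $\tilde O$ hides powers of $\log n$. The saving comes from computing differences between players that few planes separate.

Our main results show that this exponent cannot be improved. For mean width, we consider algorithms with arithmetic, square roots and arctangents, where each arctangent is applied to an algebraic function of degree at most $D$. With $S\le n$ registers, they need $\Omega(n^{11/3}/(DS^{2/3}))$ arctangents (Theorem 9). For constant $D$, Tan's running time therefore requires $\Omega(n/\log^3 n)$ space.

For every game (1) with $\alpha_2\ne0$, we need no degree restriction. We allow all analytic operations of bounded arity, and lose a factor of $\log n$ for $S\le n/\log^2n$ (Theorem 11).

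The difficulty is that a register may summarize any amount of earlier work, so no single output need be expensive. We prove that $S$ registers can spare a phase only those terms whose coefficient vectors lie in one $S$-dimensional subspace. We then need a point set on which every such subspace misses many terms, and we construct one explicitly.

## 2 Preliminaries

**Mean width.** Write $\ell_e$ for the length of a pair $e\subset N$, and $A_\tau$ for the area of a triple $\tau\subset N$. The mean width of a polytope is $\frac1{4\pi}\sum_e\ell_e\vartheta_e$. The sum runs over its edges, and $\vartheta_e$ is the length of the arc of outer unit normals at $e$ [9, 12]. This formula includes segments and triangles. The surface area of a triangle counts both of its sides.

**Random permutations.** Let $F\neq\emptyset$ and $H$ be disjoint sets of players, of sizes $j$ and $k$. Define $g_{F,H}(Q)=1$ if $F\subseteq Q$ and $H\cap Q=\emptyset$, and $g_{F,H}(Q)=0$ otherwise. Counting orders of $F\cup H$ gives the Shapley values of this game:

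$$\frac{(j-1)!\,k!}{(j+k)!}\ \text{ on }F,\qquad-\frac{j!\,(k-1)!}{(j+k)!}\ \text{ on }H,\qquad 0\ \text{ elsewhere.}\tag{2}$$

We write $\beta(k)=6(k-1)!/(k+3)!$. This function is positive and strictly decreasing.

**Triples.** For a unit normal $u$ of the plane of $\tau$, let $H(\tau,u)$ be the set of players strictly on the side to which $u$ points.

Given a pair $e=\{q,r\}$, move $u$ around the circle of unit vectors orthogonal to $e$, in a fixed direction. Each player $t\notin e$ enters and leaves the half-space $\{y:\langle y-q,u\rangle>0\}$ once, at the two normals of $\tau=e\cup\{t\}$. Put $\sigma_e(\tau,u)=1$ where it enters and $\sigma_e(\tau,u)=-1$ where it leaves.

Let $t_e$ be the first input point outside $e$, and let $\tau_e=e\cup\{t_e\}$. Let $\nu_e$ be the direction at which $t_e$ enters, and let $\theta_e(u)\in[0,2\pi)$ be the angle from $\nu_e$ to $u$. With $q$ any point of $\tau$, define

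$$\mu(\tau,u)=\frac{\alpha_1}{4\pi}\sum_{e\subset\tau}\sigma_e(\tau,u)\,\ell_e\,\theta_e(u)+\alpha_2A_\tau+\frac{\alpha_3}3A_\tau\langle q,u\rangle .$$

Each $\theta_e(u)$ here is a dihedral angle, up to sign and multiples of $\pi$. Its tangent is $\ell_e$ times a rational function over $\mathbb Q$, of bounded degree, in the coordinates of $\tau\cup\tau_e$.

**Lemma 1.** *We have*
$$v=\sum_{\tau,u}\mu(\tau,u)\,g_{\tau,H(\tau,u)}+\frac{\alpha_1}2\sum_e\ell_e\,g_{e,H(\tau_e,\nu_e)}.$$

*Proof.* The game $g_{\tau,H(\tau,u)}$ indicates that $\tau$ is a face with outer normal $u$. This proves the formula for area and volume.

For mean width, let $H_\theta$ be the set of players in the rotating half-space of $e$ at angle $\theta$. The pair $e$ contributes $\frac{\ell_e}{4\pi}\int_0^{2\pi}g_{e,H_\theta}\,d\theta$. Since $g_{e,H}=g_{e,H\cup\{t\}}+g_{e\cup\{t\},H}$, the integrand jumps by $-\sigma_e(\tau,u)g_{\tau,H(\tau,u)}$ at each normal $u$ of each $\tau\supset e$. The jumps sum to zero, and the value just before angle $0$ is $g_{e,H(\tau_e,\nu_e)}$. Summation by parts gives the claim. ∎

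Combining this with (2), we obtain the following.

**Corollary 2.** *We can write $\phi(p)=\sum_\tau z_\tau(p)$, where for $p\notin\tau$ the term $z_\tau(p)$ depends on $p$ only through its side of the plane of $\tau$. Given the number of players on each side, $z_\tau(p)$ can be computed in constant time.*

**Assumptions.** No four input points are coplanar. The input $\mathbf x\in\mathbb R^{3n}$ is read-only, with random access. The algorithm writes the exact pairs $(p,\phi(p))$ to a stream that it cannot read, in any order it likes. It has $S$ real registers, initially zero. It may use real constants, comparisons, the floor function and random bits. Our lower bounds allow unlimited additional discrete memory, while our upper bound counts all memory.

We consider two instruction sets.

- An *analytic algorithm* may use countably many operations, whose arities are bounded by a constant. The domain of each operation is a countable union of pieces. On each piece, the operation agrees with a function that is real-analytic on a neighborhood of the piece.
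- An algorithm of *angle degree $D$* uses $+,-,\times,/,\sqrt{\ }$ and $\arctan$. Along every computation path, the argument $s$ of each arctangent satisfies an identity $P(\mathbf x,s(\mathbf x))=0$, where $P\ne0$ is a polynomial of total degree at most $D$. The other intermediate values are unrestricted.

The polar angles in [12] and the angles in Lemma 1 have constant angle degree.

Fixing all discrete outcomes in a finite computation, including the pieces used, gives a straight-line program with analytic instructions. We call it a *run*. It is defined on an open set of inputs. An algorithm has countably many runs.

**Lemma 3.** *Let $B$ be an open ball of inputs in general position. For almost every $\mathbf x\in B$, each run that is correct at $\mathbf x$ is correct throughout some open ball $B'\subseteq B$.*

*Proof.* By Lemma 1, the Shapley values are analytic on $B$. Suppose a run is correct on a subset of $B$ that is not null. Then it is correct on a non-null subset of some ball $B'\subseteq B$ in its domain, and so on all of $B'$ by analyticity. The remaining runs are correct only on a countable union of null sets. ∎

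## 3 A Point Set Whose Cuts Avoid Every Small Subspace

We first construct the input used in both lower bounds. Let $n$ be large, let $L$ be the largest integer with $27L^3\le n$, and put $m=L^3$. There are three kinds of points.

- The $m$ *targets* are $(x,y,z+\frac1{2m})$ for $x,y,z\in\{1,\dots,L\}$.
- The $12m+3$ *frame points* are $(0,0,l/L^2)$, $(L,0,l/L^2)$ and $(0,L,l/L^2)$ for integers $|l|\le2m$.
- The remaining points, more than $n/2$ of them, are *high points*. They lie on the $z$-axis above height $3L$, and they come first in the input.

For $0\le i,j<m$ and $-2m\le l\le m$, the *frame triple* $\tau(i,j,l)$ takes the points of heights $l/L^2$, $(l+i)/L^2$ and $(l+j)/L^2$ from the three lines. Its plane is $z=l/L^2+(ix+jy)/m$. All high points are above this plane. The target indexed by $(x,y,z)$ is above it exactly when

$$h_{ij}(x,y,z):=\frac{mz+\frac12-ix-jy}{L}>l .$$

The values of $h_{ij}$ lie in $(-2m,m+1)$ and are never integers. We can therefore perturb the points into general position without moving a target or high point across the plane of a frame triple. Let $B$ be a small open ball around the perturbed input, on which the orientation of every four points is constant.

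For a set $\Gamma$ of targets and a frame triple $\tau$, let $\chi_\tau\in\{0,1\}^\Gamma$ indicate the members of $\Gamma$ above $\tau$. The next proof counts close pairs in a random projection, as in Kaufman's argument [7].

**Lemma 4.** *Let $\Gamma$ be any set of $k$ targets, where $8\le k\le m/1000$. Let $W\subseteq\mathbb R^\Gamma$ be any subspace of dimension at most $k/2$. Then at least $m^{8/3}k^{1/3}/3200$ frame triples have $\chi_\tau\notin W$.*

*Proof.* Let $\eta=\lfloor L^2/(100k^{2/3})\rfloor\ge1$. Call two targets *close* for $(i,j)$ if their values of $h_{ij}$ differ by at most $\eta$.

Suppose their indices differ by $(a,b,c)$, and let $\delta=\max(|a|,|b|,|c|)\le L$. They are close when $|mc-ia-jb|\le\eta L$. As $\eta L\le m/2$, this forces $|c|\le|a|+|b|$. So one of $|a|,|b|$, say $|a|$, is at least $\delta/2$. For each $j$, at most $4\eta L/\delta+1\le5\eta L/\delta$ values of $i$ make the pair close. Thus it is close with probability at most $5\eta/(\delta L^2)$ for a uniformly random $(i,j)$.

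At most $27\delta^3$ targets lie within distance $\delta$ of a given target. The $s$-th nearest therefore has distance at least $s^{1/3}/3$, and the sum of $1/\delta$ over the other members of $\Gamma$ is at most $\frac92k^{2/3}$. The expected number of close pairs in $\Gamma$ is at most

$$\frac k2\cdot\frac92k^{2/3}\cdot\frac{5\eta}{L^2}\le\frac k8 .$$

Hence at least $m^2/2$ choices of $(i,j)$ have at most $k/4$ close pairs.

Fix such a choice and sort $\Gamma$ by $h_{ij}$. At least $3k/4-1$ of the gaps between consecutive values are longer than $\eta$. Each of these contains at least $\eta$ integers $l$, all giving the same vector $\chi_{\tau(i,j,l)}$.

Different gaps give indicators of distinct, nonempty, nested sets. These are linearly independent, so at most $k/2$ of them lie in $W$. At least $k/4-1\ge k/8$ long gaps remain. In total we have found at least $\frac{m^2}2\cdot\frac k8\cdot\eta$ triples, and $\eta\ge L^2/(200k^{2/3})$. ∎

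## 4 Lower Bounds for Shapley Values in 3-D

### 4.1 Division into Phases

By Lemma 3, it suffices to consider one run that is correct throughout a ball $B'\subseteq B$. All its intermediate values are analytic functions on $B'$. We shrink $B'$ so that no coordinate vanishes on it.

Suppose that $S\le m/8000$. Cut the run after every $8S$-th output of a target. This gives $\Omega(n/S)$ complete *phases*. For a given phase, let $\Gamma$ be the set of $8S$ targets that it outputs. Let $a_1,\dots,a_S$ be the functions held in the registers when it starts.

Let $n_\tau^+$ and $n_\tau^-$ count the players above and below a frame triple $\tau$. We use one of two coefficient vectors $c_\tau\in\mathbb Q^\Gamma$:

| | $c_\tau(p)$ for $p$ above $\tau$ | $c_\tau(p)$ for $p$ below $\tau$ |
|---|---|---|
| Mean width | $-\beta(n_\tau^+)$ | $+\beta(n_\tau^-)$ |
| Surface area | $-\beta(n_\tau^+)$ | $-\beta(n_\tau^-)$ |

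The high points ensure that $n_\tau^+>n_\tau^-$, so the two entries in each row differ. Hence $\chi_\tau$ lies in the span of $c_\tau$ and the all-ones vector $\mathbf 1$. Applying Lemma 4 to $W+\mathbb R\mathbf 1$ gives the following.

**Corollary 5.** *In either case, for every subspace $W\subseteq\mathbb R^\Gamma$ of dimension at most $S$, there are $\Omega(n^{8/3}S^{1/3})$ frame triples with $c_\tau\notin W$.*

We will tell triples apart by the quartic polynomials
$$G_\tau=\|(r-q)\times(t-q)\|^2=4A_\tau^2,\qquad\tau=\{q,r,t\}.$$

**Lemma 6.** *The polynomials $G_\tau$ are irreducible over $\mathbb C$, and no two are proportional.*

*Proof.* Put $d=r-q$ and $w=t-q$. As a quadratic in $w_1$, the polynomial $\|d\times w\|^2$ has leading coefficients $d_2^2+d_3^2$ and $-2d_1(d_2w_2+d_3w_3)$, which are coprime. Its discriminant is $-4\|d\|^2(d_2w_3-d_3w_2)^2$, which is not a square. So it is irreducible. Different triples involve different sets of variables. ∎

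### 4.2 Handling Mean Width

Here $v$ is the mean width and the algorithm has angle degree $D$. We work in the fraction field of the complex-valued analytic functions on $B'$. Let $K$ be the subfield of functions that are algebraic over $\mathbb C(\mathbf x)$.

Call an analytic function $y$ a *logarithm* if $e^y\in K$. The logarithms form a $\mathbb Q$-vector space containing $\mathbb C$. If $s\in K$ is real-valued and analytic, then $2\mathrm i\arctan s$ is a logarithm, with exponential $-(s-\mathrm i)/(s+\mathrm i)$.

**Lemma 7 (a consequence of Ax [1]).** *Logarithms that are $\mathbb Q$-linearly independent modulo $\mathbb C$ are algebraically independent over $K$.*

*Proof.* Ax's theorem concerns analytic functions $y_1,\dots,y_k$ that are $\mathbb Q$-linearly independent modulo $\mathbb C$. It states that the transcendence degree of $\mathbb C(y_1,e^{y_1},\dots,y_k,e^{y_k})$ over $\mathbb C$ is at least $k$ plus the rank of their Jacobian.

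Enlarge the given family, keeping it independent, until its span modulo $\mathbb C$ contains logarithms of all $3n$ coordinates. The rank is then $3n$. All the exponentials lie in $K$, whose transcendence degree is $3n$. The claim follows. ∎

Let $\operatorname{ord}_\tau(f)$ be the exponent of $G_\tau$ in a nonzero rational function $f$. Fix an extension of this field valuation to $K$, with values in $\mathbb Q$. It vanishes on the nonzero rational functions that omit one of the points of $\tau$. It therefore also vanishes on nonzero functions algebraic over the field of rational functions omitting that point.

Let $\mathcal L$ be the $K$-span of $1$ and all logarithms. The map $y\mapsto\operatorname{ord}_\tau(e^y)$ is $\mathbb Q$-linear and vanishes on constants. By Lemma 7, there is thus a well-defined $K$-linear map $R_\tau:\mathcal L\to K$ with

$$R_\tau(1)=0,\qquad R_\tau(y)=\operatorname{ord}_\tau(e^y)\quad\text{for every logarithm }y .$$

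By Lemma 1, every $\phi(p)$ belongs to $\mathcal L$.

**Lemma 8.**

*(a) For each arctangent $y$ in the run, at most $D/2$ triples have $R_\tau(y)\ne0$.*

*(b) For each frame triple $\tau$ there is a nonzero $\kappa_\tau\in K$ such that $R_\tau(\phi(p))=\kappa_\tau c_\tau(p)$ for every target $p$.*

*Proof.* (a) Let $y=\arctan s$ with $P(\mathbf x,s)=0$. We may take $P$ irreducible over $\mathbb C$. Since $s$ is real, neither $P(\mathbf x,\mathrm i)$ nor $P(\mathbf x,-\mathrm i)$ is the zero polynomial.

If $R_\tau(y)\ne0$, then $s-\mathrm i$ and $s+\mathrm i$ have different orders. Their difference has order zero, so one has order zero and the other has positive order. It follows that $G_\tau$ divides $P(\mathbf x,\mathrm i)$ or $P(\mathbf x,-\mathrm i)$. Each of these has at most $D/4$ irreducible quartic factors.

(b) For $e=\{q,r\}$, put $f=(r-q)\times(0,0,1)$ and $f'=(r-q)\times f/\ell_e$. These vectors have equal length and are orthogonal to each other and to $e$. Define
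$$\zeta_e(t)=\langle t-q,f\rangle+\mathrm i\langle t-q,f'\rangle,\qquad\omega_e(t)=\zeta_e(t)\big/\overline{\zeta_e(t)} .$$
If $u$ is normal to $e\cup\{t\}$, then $\exp(2\mathrm i\theta_e(u))=(\omega_e(t)/\omega_e(t_e))^{\pm1}$.

The function $\omega_e(t)$ is algebraic in the coordinates of $e\cup\{t\}$. So its order at $\tau$ is zero unless $e\cup\{t\}=\tau$. In particular $\omega_e(t_e)$ has order zero, because $t_e$ is a high point.

Now let $e\cup\{t\}=\tau$ and $\zeta=\zeta_e(t)$. Both $\zeta$ and $\bar\zeta$ have nonnegative order, since the entries of $f$ and $f'$ are algebraic in $q$ and $r$. Their product $\|f\|^2G_\tau/\ell_e^2$ has order one. Their sum is a nonzero quadratic polynomial, so it has order zero. Therefore $\operatorname{ord}_\tau\omega_e(t)=\pm1$.

Consequently $R_\tau$ annihilates all the coefficients in Lemma 1 except $\mu(\tau,\pm u)$, where $u$ is the upward normal of $\tau$. Moreover,
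$$\kappa_\tau:=R_\tau(\mu(\tau,u))=\frac{\pm\ell_{qr}\pm\ell_{rt}\pm\ell_{tq}}{8\pi\mathrm i},$$
which is nonzero by the strict triangle inequality. Reversing $u$ changes each angle by $\pm\pi$ and reverses each $\sigma_e$. Thus $R_\tau(\mu(\tau,-u))=-\kappa_\tau$, and (2) completes the proof. ∎

We can now bound the work in each phase.

**Theorem 9.** *Let $1\le S\le n$, and consider an algorithm of angle degree $D$ with $S$ real registers. For almost every input in $B$, every computation that outputs the exact Shapley values for mean width evaluates*
$$\Omega\!\left(\frac{n^{11/3}}{D\,S^{2/3}}\right)$$
*arctangents.*

*Proof.* First let $S\le m/8000$ and fix a phase. Let $Y$ be the set of arctangents evaluated in it, and let $\mathcal L_0$ be the $K$-span of $Y\cup\{1\}$. All other instructions are algebraic. So the outputs $\phi(p)$, $p\in\Gamma$, are algebraic over $K(Y,a_1,\dots,a_S)$, and at most $S$ of them are algebraically independent over $K(Y)$.

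By Lemma 7, the elements of $\mathcal L$ are affine forms over $K$ in algebraically independent variables. Forms that are linearly independent modulo $\mathcal L_0$ are therefore algebraically independent over $K(Y)$. Hence these outputs span a space of dimension at most $S$ in $\mathcal L/\mathcal L_0$.

Call a frame triple *unseen* if $R_\tau$ vanishes on $Y$. In that case $R_\tau$ factors through $\mathcal L/\mathcal L_0$. So the matrix $(R_\tau(\phi(p)))$, indexed by unseen $\tau$ and $p\in\Gamma$, has rank at most $S$. By Lemma 8(b), the rational vectors $c_\tau$ of the unseen triples span a space of dimension at most $S$.

Corollary 5 now gives $\Omega(n^{8/3}S^{1/3})$ triples that are seen. By Lemma 8(a), $|Y|=\Omega(n^{8/3}S^{1/3}/D)$. We sum over the $\Omega(n/S)$ phases.

If $S>m/8000$, apply the same argument to the whole run. Its registers start at zero, so the rank above is zero. No $c_\tau$ is zero, and hence all $\Omega(n^3)$ frame triples are seen. ∎

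Since the theorem bounds every correct computation, it also applies to randomized algorithms that may err.

### 4.3 Handling Surface Area

We now allow any analytic algorithm. A single instruction may then be related to many triples, so we replace the maps $R_\tau$ by third derivatives at one input.

**Lemma 10.** *Fix $\mathbf x_0\in B'$ and a phase of $T'$ instructions. There are a subspace $W\subseteq\mathbb R^\Gamma$ of dimension at most $S$ and a list of $O(T'+Sn^2)$ real numbers with the following property. For every $\lambda\perp W$, each third partial derivative of $\sum_{p\in\Gamma}\lambda_p\phi(p)$ at $\mathbf x_0$ is given by an integer polynomial of degree at most $3T'+4$ in $\lambda$ and the listed numbers.*

*Proof.* Treat the initial register contents as independent variables. The phase then defines analytic functions $F_p$ near $(\mathbf x_0,a(\mathbf x_0))$, with $\phi(p)=F_p(\mathbf x,a(\mathbf x))$. Let $J=(\partial F_p/\partial a_j)$ at this point, and let $W$ be the column space of $J$.

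Replace each $a_j$ by its Taylor polynomial of degree two at $\mathbf x_0$. Up to terms of order four, this subtracts from the outputs the product of $J$ with the vector of cubic parts of the $a_j$. As $\lambda^{\mathsf T}J=0$, the derivatives in question do not change.

List the Taylor coefficients of orders one and two of the $a_j$. Also list the Taylor coefficients of orders one to three of each instruction, at the arguments it receives on input $\mathbf x_0$. There are $O(Sn^2+T')$ of these numbers, because arity is bounded.

We claim that after the replacement and $i$ instructions, every Taylor coefficient of order $s\in\{1,2,3\}$ of a register is an integer polynomial of degree at most $s(i+1)$ in the list. This holds for $i=0$. By the chain rule, a coefficient produced by instruction $i$ is a sum of products. Each product consists of one coefficient of the instruction and earlier coefficients whose orders sum to $s$. Its degree is at most $1+si\le s(i+1)$, proving the claim. Multiplication by $\lambda_p$ adds one to the degree. ∎

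It remains to show that these derivatives cannot be expressed through few numbers. We follow the dimension argument of [11].

**Theorem 11.** *Let $v$ be a game (1) with $\alpha_2\ne0$, let $1\le S\le n/\log^2n$, and consider an analytic algorithm with $S$ real registers. For almost every input in $B$, every computation that outputs the exact Shapley values of $v$ takes time*
$$\Omega\!\left(\frac{n^{11/3}}{S^{2/3}\log n}\right).$$

*Proof.* Choose $\mathbf x_0\in B'$ with coordinates algebraically independent over $E_0=\mathbb Q(\alpha_1,\alpha_2,\alpha_3,\pi)$. All values below are taken at $\mathbf x_0$. Let $E$ be the field generated over $E_0$ by these coordinates and all lengths $\ell_e$.

The polynomials $\ell_e^2$ and $G_\tau$ are irreducible and pairwise non-proportional. So no nonempty product of distinct ones is a square in $E_0(\mathbf x_0)$, and their square roots generate a multiquadratic extension of full degree. In particular, the products $\prod_{\tau\in I}A_\tau$, over all sets $I$ of triples, are linearly independent over $E$.

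For a frame triple $\tau$, let $\partial_\tau$ differentiate once in the height of each of its points. Then $\partial_\tau A_{\tau'}=0$ for $\tau'\ne\tau$. Also $\partial_\tau A_\tau=\rho_\tau A_\tau$ for a rational function $\rho_\tau$ over $\mathbb Q$.

This rational function is nonzero, and hence nonzero at $\mathbf x_0$. Indeed, the points $(0,0,a)$, $(1,0,b)$, $(0,1,c)$ have $2A_\tau=\sqrt{1+(b-a)^2+(c-a)^2}$. The mixed derivative of this expression in $b$ and $c$ is $-(b-a)(c-a)/(2A_\tau)^3$, which is not constant in $a$.

Next consider the other terms of Lemma 1. The volume terms are polynomials. We have $\partial_\tau\ell_e=0$, so every surviving term of $\partial_\tau(\ell_e\theta_e(u))$ differentiates the angle. All derivatives of that angle of positive order lie in $\mathbb Q(\mathbf x,\ell_e)$. For each target $p$, we conclude that

$$\partial_\tau\phi(p)=\alpha_2\,c_\tau(p)\,\rho_\tau A_\tau+f_\tau(p),\qquad f_\tau(p)\in E,\tag{3}$$

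where $c_\tau$ is the vector for surface area.

Fix a phase of $T'$ instructions and take $W$ from Lemma 10. Let $\mathcal T$ be the set of frame triples with $c_\tau\notin W$. A real vector space is not a finite union of proper subspaces. So there is a $\lambda\perp W$ with $\langle\lambda,c_\tau\rangle\ne0$ for all $\tau\in\mathcal T$. By (3) and Lemma 10, each number
$$P_\tau=\alpha_2\langle\lambda,c_\tau\rangle\rho_\tau A_\tau$$
is a polynomial over $E$ of degree at most $3T'+4$ in one common list of $M=O(T'+Sn^2)$ numbers. The list now includes the entries of $\lambda$.

For $I\subseteq\mathcal T$, consider
$$\prod_{\tau\in I}P_\tau\prod_{\tau\in\mathcal T\setminus I}\langle\lambda,c_\tau\rangle=\Big(\prod_{\tau\in\mathcal T}\langle\lambda,c_\tau\rangle\Big)\prod_{\tau\in I}\alpha_2\rho_\tau A_\tau .$$
The right side shows that these $2^{|\mathcal T|}$ numbers are linearly independent over $E$. The left side places them in the span of the monomials of degree at most $|\mathcal T|(3T'+4)$ in $M$ numbers. Therefore
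$$2^{|\mathcal T|}\le\big(|\mathcal T|(3T'+4)+1\big)^M .$$

Either $T'>n^3$, or this inequality and Corollary 5 give $n^{8/3}S^{1/3}=O((T'+Sn^2)\log n)$. For $S\le n/\log^2n$ we have $Sn^2\log n=o(n^{8/3}S^{1/3})$. In both cases $T'=\Omega(n^{8/3}S^{1/3}/\log n)$. We sum over the phases. ∎

## 5 Computing Shapley Values in Sublinear Space

Let $n^{1/3}\le S\le n$. By Corollary 2, a triple whose plane misses the convex hull of a group contributes equally to all its members. If one member's Shapley value is known, we can skip that triple. We first form groups that few planes meet, and then enumerate the relevant triples.

We use three standard tools. Simplices may be unbounded.

- **Approximations [14].** In a range space of VC-dimension $d$, a random sample of size $O(d\varepsilon^{-2}\log(d/\varepsilon))$ estimates the relative size of every range to within $\varepsilon$, with probability at least $1/2$. If the ground set is smaller than this, we take all of it.
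- **Partitions [8].** Given $A\subset\mathbb R^3$ and $2\le s<|A|$, we can split $A$ in polynomial time into parts with sizes in $[s,2s)$, each enclosed in a relatively open simplex. Any plane crosses $O((|A|/s)^{2/3})$ of the simplices, where crossing means meeting without containing.
- **Cuttings [5].** Given $k$ planes and $b\ge1$, we can cover $\mathbb R^3$ by $O(b^3)$ simplices with disjoint interiors, each interior meeting at most $k/b$ planes. This takes $O(kb^2)$ time.

### 5.1 Grouping the Players

**Lemma 12.** *Let $X\subseteq N$ and let $b\ge2$ be an integer. We can split $X$ into $O(b\log n)$ classes of size at most $\lceil|X|/b\rceil$, so that every plane meets the convex hulls of $O(b^{2/3}\log n)$ classes. The workspace, the expected number of scans of $X$, the time per scanned point, and the time to identify a point's class are all $(b\log n)^{O(1)}$.*

*Proof.* We proceed in rounds. Let $Y$ be the set of unassigned points. If $|Y|\le2b$, make its points singleton classes. A plane meets at most three of them.

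Otherwise, draw a sample $A\subseteq Y$ of size $\min(|Y|,Cb^2)$, for a large constant $C$. Partition it with $s=\lfloor|A|/b\rfloor$. This gives at most $2b$ simplices. A plane crosses $O(b^{2/3})$ of them and, by general position, contains at most three.

Each simplex in turn takes as its class the first $\lceil|Y|/b\rceil$ unassigned points that it contains. If there are fewer, it takes them all. We store only the simplex and the last index taken. A point belongs to the first class whose simplex contains it and whose stored index is at least its own.

Unions of $2b$ simplices have VC-dimension $O(b\log b)$. So with probability at least $1/2$, the sample estimates all their relative sizes to within $1/4$. In that event the round assigns at least $|Y|/4$ points. This is clear if at least $b/4$ simplices fill their classes. Otherwise, the parts belonging to the full simplices contain at most half of $A$. The other simplices then cover at least a quarter of $Y$, and every point that they cover is assigned.

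We discard and repeat any round that assigns fewer than $|Y|/4$ points. After $O(\log n)$ successful rounds, no point is left. ∎

Apply Lemma 12 recursively to a constant depth $h$, with $b=\lceil(n/S)^{1/h}\rceil+1$. Choose $h$ so large that the factors $(b\log n)^{O(1)}$ are $O(n^{1/3})$. The resulting tree has $\tilde O(n/S)$ nodes, and its leaves have at most $S$ points. Every plane meets the convex hulls of at most
$$\xi=\tilde O\big((n/S)^{2/3}\big)$$
nodes. We generate the tree depth-first, and scan a node by filtering the input through the classes of its ancestors. This takes $O(S)$ space and $\tilde O(n^2)$ expected time.

The first point of each node is its *representative*. The *group* of an internal node consists of its representative and those of its children. The group of a leaf consists of all its points. Each group has size $O(S)$, and each point is in $O(1)$ groups.

It now suffices to compute the Shapley value of the root's representative, and the differences of Shapley values within each group. We keep the values for the groups on the current path, and write the output at the leaves.

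### 5.2 Handling a Group

Map each player $p$ to the dual plane $p^*=\{w:w_3=p_3-w_1p_1-w_2p_2\}$. A triple that spans a non-vertical plane becomes the common point of three dual planes, and sides are preserved. No four dual planes share a point. To include vertical planes, we repeat the procedure with each coordinate as the vertical one. We count a triple only in the first repetition in which it is non-vertical.

**The cells.** We define a tree of cells in dual space, whose root is the whole space. The *conflict list* of a cell consists of the dual planes that meet it. At depth $j$, its size will be at most $m_j$, where $m_0=n$ and
$$m_{j+1}=\begin{cases}\max(S,\ m_j/S^{1/5})&\text{if }m_j>S,\\ m_j^{4/5}&\text{if }m_j\le S.\end{cases}$$
We stop when $m_j$ falls below a large constant. There are $O(\log\log n)$ levels, and $O(1)$ of them have $m_j>S$. Put $b_j=m_j/m_{j+1}\le\min(m_j,S)^{1/5}$.

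To split a cell, sample $O(b_j^2\log 2b_j)$ planes from its conflict list, and build a cutting of the sample with parameter $4b_j$. With probability at least $1/2$, the interior of each simplex meets at most $m_{j+1}/2$ planes of the list. We check this and repeat if necessary. A plane that only touches a simplex contains one of its minimal faces, so there are $O(1)$ such planes. The bound $m_{j+1}$ follows.

We assign a boundary point $w$ to the simplex that contains $w+(\varepsilon,\varepsilon^2,\varepsilon^3)$ for small $\varepsilon>0$. The children of a cell are its nonempty intersections with these half-open simplices. Every cell is convex and has $O(\log\log n)$ defining inequalities, so a test against a plane takes $\tilde O(1)$ time. The number of cells at depth $j$ is at most $2^{O(j)}(n/m_j)^3=\tilde O((n/m_j)^3)$.

**The traversal.** For a group $\Gamma$, we generate this tree depth-first. We *skip* a cell if the dual planes of $\Gamma$ all pass strictly above it, or all pass strictly below it. Along the current path, we maintain the numbers of planes above and below the cell, both for $N$ and for $\Gamma$. We store conflict lists when $m_j\le S$, and otherwise recover them by scanning the input.

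At a visited leaf, we enumerate the $O(1)$ triples whose dual points lie in the cell. The counters and the conflict list give the number of players on each side of each triple. For each $p\in\Gamma$ in the conflict list, we add the terms $z_\tau(p)$ to an accumulator for $p$.

Each visited cell also returns two totals over the triples enumerated in its subtree. One is their contribution to a player whose dual plane passes above the cell. The other is their contribution to a player whose dual plane passes below it. A side with no players contributes zero. When a child returns, we add the appropriate total to each member of $\Gamma$ that is in the parent's list but not in the child's.

Every enumerated triple is thus credited exactly once to each member of $\Gamma$. Every skipped triple has all of $\Gamma$ strictly on one side. By Corollary 2, the accumulators have the same differences as the Shapley values. One further traversal, with no skipping, gives the value of the root's representative.

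This establishes correctness, and we turn to the cost.

**Theorem 13.** *Let $n^{1/3}\le S\le n$. For $n$ points in general position, the exact Shapley values of any game (1) can be computed in $O(S)$ space and $\tilde O(n^{11/3}/S^{2/3})$ expected time, by an algorithm of constant angle degree.*

*Proof.* A cutting at depth $j$ is built in $O(b_j^4\log 2b_j)=O(\min(m_j,S))$ space. The stored lists obey the same bound. These bounds sum to $O(S)$ along a path.

A visit to a cell at depth $j$, including the tests on all its children, takes $\tilde O(b_j^3s_j)$ expected time. Here $s_j=n$ if $m_j>S$, and $s_j=m_j$ otherwise. At the leaves we set $b_j=1$.

Each group generates its cells with fresh randomness. However, the distribution of the complete tree does not depend on the group. By linearity of expectation, we may count visits as if all groups used one tree.

Fix a cell at depth $j$ and a point $w$ in it. If a group visits the cell, then either one of its members is in the conflict list, or the primal plane corresponding to $w$ separates two of its members. So the cell is visited by $O(m_j+\xi)$ groups. The total cost of depth $j$ is therefore
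$$\tilde O\big((n/m_j)^3\,b_j^3\,s_j\,(m_j+\xi)\big).$$

If $m_j\le S$, this is $\tilde O(n^3m_j^{-7/5}(m_j+\xi))=\tilde O(n^3\xi)$.

If $m_j>S$, we use $m_j=b_jm_{j+1}$, $m_{j+1}\ge S$ and $b_j\le S^{1/5}$. The cost is then
$$\tilde O\left(\frac{n^4}{S^{9/5}}+\frac{n^4\xi}{S^3}\right).$$
Since $S\ge n^{1/3}$, all these terms are $\tilde O(n^{11/3}/S^{2/3})$. Summing over the levels gives the time bound. The only arctangents used are those for the angles of Lemma 1. ∎

## 6 Discussion

We have determined the time–space trade-off for $n^{1/3}\le S\le n/\log^2n$, up to polylogarithmic factors, in two settings. One is mean width with bounded angle degree, where the range extends to $S=n$. The other is any game (1) with $\alpha_2\ne0$, with arbitrary analytic operations of bounded arity. The lower bounds rely on exact output and do not apply to approximation.

We have not removed the degree restriction for mean width alone, and counting arctangents cannot remove it. In one Shapley value, the angles at a given edge have rational relative coefficients. The addition formula merges them into one arctangent of very high degree, which leaves only $O(n^3)$ arctangents in all. An unrestricted bound would have to charge for the arithmetic that produces their arguments.

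Two other questions remain. Our lower bounds hold down to constant space, but our algorithm matches them only from $S=n^{1/3}$, because it must count the points on each side of a plane. Can that range be extended? Also, crossing numbers suggest the trade-off $n^d(n/S)^{1-1/d}$ for the mean $(d-2)$-projection in $\mathbb R^d$ considered in [12]. We have treated only $d=3$.
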